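\documentclass[aps,physrev,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dth}{\frac{d\theta}{2\pi}}
\newcommand{\Qm}{Q_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Phase Estimation for Diagonally Weighted Matrices at a Cost Independent of the Weights: Application to Kernel Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matrix functions $f(\gamma I+DAD)$, with $D$ diagonal, were recently dequantized in operator norm through separate access to the factors $D$ and $A$.
We ask what a quantum algorithm gains from keeping the factors separate.
We construct a circuit that performs the spectral measurement of $DA'D$, for a random $A'$ within distance $\eta$ of $A$, using $\tO(1/\eta)$ queries regardless of the weights and the dimension.
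For positive definite $A$ with condition number $\kappa$, it estimates arbitrarily small eigenvalues to relative error $\epsilon$ with $\tO(\kappa/\epsilon)$ queries.
For any Hermitian contraction $A$, it estimates every $1$-Lipschitz spectral sum to error $\epsilon\|D\|_{\mathrm F}^2$ with $\tO(1/\epsilon)$ queries.
Both bounds are optimal up to logarithms.
For the $n\times n$ kernel operator underlying optimized random features, with bounded spectral density, we obtain the whole spectrum to constant $\ell_1$ error with $\tO(\log^2 n)$ queries, whereas classical algorithms need $\Omega(n^{1/4})$.
Since classical truncation succeeds in $\ell_p$ for every $p>1$, the dequantization of this spectrum stops exactly at the trace norm.
\end{abstract}

\maketitle

\textit{Introduction.}---
Many quantum algorithms for data analysis apply a function to the spectrum of a large matrix.
Phase estimation and quantum singular value transformation (QSVT) do so from a block encoding, at a cost set by the finest spectral scale to be resolved~\cite{GSLW}.
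When the matrix is normalized in Frobenius norm and can be sampled, classical algorithms reach the same scales with polynomial overhead~\cite{Tang,Chia,BT}.
For several sampling tasks, the gap in the dependence on the Frobenius norm is now known to be quartic~\cite{CHKO}.

Isogai, Murao, and Yamasaki~\cite{IMY} recently dequantized functions of the form
\begin{equation}
 f(\gamma I+H),\qquad H=DAD,
\end{equation}
where $D$ is nonnegative and diagonal and $A$ is Hermitian.
Their algorithm reads the two factors separately, keeps the large entries of $D$, and achieves a small error in operator norm.
The quantum algorithm that it simulates, a sampler for optimized random features~\cite{YSSK}, multiplies the factors first and applies QSVT to the product.
This suggests the opposite question: what does a \emph{quantum} algorithm gain by keeping the factors apart?

The question matters because an operator-norm approximation discards the small eigenvalues.
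If the entries of $D$ range over many orders of magnitude, these eigenvalues can be exponentially small and still carry most of the trace.
They then govern quantities such as the entropy of a kernel operator, and neither truncation nor QSVT on the product resolves them efficiently.

Earlier work indicates that the factorization can help.
In numerical analysis, a well-conditioned positive definite $A$ is known to determine all eigenvalues of $DAD$ to high relative accuracy~\cite{DV}.
In quantum computation, a large diagonal summand can be removed from the cost by the interaction picture~\cite{LW} or by fast inversion and contour integration~\cite{TAWL}.
The latter is the closest precedent, since diagonal preconditioning inverts $\gamma I+DAD$ at a cost polynomial in the condition number of a positive definite $A$.
It relies, however, on bounded preconditioned resolvents and on regularity of $f$.
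Our problem is also the generalized eigenvalue problem for the pair $(A,D^{-2})$, but bounds for general pairs involve the conditioning of the second matrix~\cite{Low}.

Here we show that the weights can be removed from the query complexity altogether, with no assumption on the spectrum of $A$.
We give a form of phase estimation whose error is a small perturbation of the middle factor only.
It yields optimal algorithms for relative eigenvalue estimation and for Lipschitz spectral sums.
To our knowledge, no bound independent of both the dimension and the weights was known for the latter task.

\textit{Problem setting.}---
Let $D=\operatorname{diag}(d_1,\ldots,d_n)\geq0$, and let $A$ be Hermitian with $\|A\|\leq1$.
We are given a block encoding of $A$, that is, a unitary with $A$ as its top-left block, and the entry oracle $\ket{i}\ket{0}\mapsto\ket{i}\ket{d_i}$.
For spectral sums we normalize $\|D\|_{\mathrm F}=1$ and also use a unitary preparing $\sum_i d_i\ket{i}$.
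These two oracles for $D$ are the coherent form of the sampling-and-query access $\mathrm{SQ}(D)$ in Ref.~\cite{IMY}.
A \emph{query} is a use of any of the oracles or its inverse, possibly controlled.

We assume $d_i>0$.
Otherwise we compress $A$ to the support of $D$, at constant overhead, and assign the eigenvalue zero to the remaining coordinates.
The notation $\tO$ hides factors polylogarithmic in its argument and in the inverse error parameters.
It hides no further dependence on $n$, $D$, or $\gamma$.
Gate counts carry an additional factor $\operatorname{poly}(b,\log n)$ when the weights are $b$-bit numbers in $[2^{-b},2^b]$.
Evaluating a scalar function, or its average over an interval, counts as arithmetic.

\textit{Weighted phase estimation.}---
We attach a register holding a real number $z$, which will be the measured eigenvalue.
Write $C(X)=(I+iX)(I-iX)^{-1}$ for the Cayley transform.
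For a step size $\tau\in(0,1/8]$, set $Z=\tau zD^{-2}$ and
\begin{align}
 U(z)&=C(-Z)\,C(\tau A),\label{eq:U}\\
 e(z)&=\sqrt{\tau/\pi}\;D^{-1}(I+iZ)^{-1}.\label{eq:e}
\end{align}
The unitary $U(z)$ is a small rotation generated by $A$, followed by a diagonal phase that is computed arithmetically.
The map $\psi\mapsto e(z)\psi$ attaches to each coordinate $i$ a normalized Lorentzian wave packet of width $d_i^2/\tau$.

The relevant perturbations of $A$ are
\begin{equation}
 A_\theta=(A+sI)(I-\tau^2sA)^{-1},\quad s=\frac{\tan(\theta/2)}{\tau},\label{eq:Atheta}
\end{equation}
and we write $H_\theta=DA_\theta D$.
The number $z$ is an eigenvalue of $H_\theta$ exactly when $e^{-i\theta}$ is an eigenvalue of $U(z)$.
We therefore filter for eigenphases near zero and then measure $z$.
For a unit vector $g\in\mathbb C^T$, called the window, the filtered state is
\begin{equation}
 (W_g\psi)(z)=\sum_{m=0}^{T-1}g_m\,U(z)^m e(z)\psi.\label{eq:W}
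\end{equation}
Our main identity, proved in Appendix~\ref{app:identity}, states that for every bounded Borel function $f$,
\begin{equation}
 W_g^\dagger f(z)W_g=\int_{-\pi}^{\pi}|\hat g(\theta)|^2f(H_\theta)\dth,\label{eq:main}
\end{equation}
where $\hat g(\theta)=\sum_m g_me^{-im\theta}$.
Thus measuring $z$ is equivalent to drawing $\theta$ with density $|\hat g|^2$ and measuring $H_\theta$ exactly.
Analytically, Eq.~\eqref{eq:main} is a form of spectral averaging and of Aleksandrov's disintegration formula~\cite{SW,Elliott}.

A filter would ordinarily require postselection.
Here the vectors $U^me\psi$ turn out to be orthonormal, so the terms of Eq.~\eqref{eq:W} can be inserted one at a time without disturbing those already present.
Algorithm~\ref{alg} does this deterministically.

\begin{algorithm}[t]
\caption{Weighted phase estimation\label{alg}}
\KwIn{A state $\psi$, a window $g\in\mathbb C^T$, and a step size $\tau$.}
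Start in $\psi$, with a flag qubit set to $0$\;
\For{$m=T-1,\ldots,0$}{
Apply $U(z)$ to the branch with flag $1$\;
Rotate between $\ket{0}\ket{i}$ and $\ket{1}\,e(z)\ket{i}$, for all $i$, so that amplitude $g_m$ enters the branch with flag $1$\;}
Measure $z$\;
\end{algorithm}

\textit{Main result.}---
Choosing a window concentrated near $\theta=0$ gives the following theorem, proved in Appendix~\ref{app:circuit}.

\begin{theorem}[Weighted phase estimation]\label{thm:main}
For $\eta,\delta\in(0,1/2)$, there are a random Hermitian matrix $A'$ with $\|A'-A\|\leq\eta$ and a circuit with $\tO(1/\eta)$ queries and gates such that the following holds.
On every input state, the output is within total variation distance $\delta$ of the result of drawing $A'$ and measuring the observable $DA'D$.
For every real $\gamma$ and Borel function $f$ with $|f|\leq1$, the same cost gives a block encoding of $\mathbb E\,f(\gamma I+DA'D)$ with error $\delta$.
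\end{theorem}

For $D=I$ this is ordinary phase estimation at its usual cost.
For general $D$, the error $D(A'-A)D$ shrinks with the weights.
When $A$ is positive definite it is a relative error, which leads to the next result (Appendix~\ref{app:relative}).

\begin{theorem}[Relative accuracy]\label{thm:relative}
Suppose that $I/\kappa\preceq A\preceq I$ with $\kappa\geq2$.

(i) Given one copy of an eigenvector of $H$, its eigenvalue can be estimated to relative error $\epsilon$, with probability $2/3$, using $\tO(\kappa/\epsilon)$ queries.

(ii) Let $f$ be analytic with $|f|\leq1$ on the sector $|\arg z|<\alpha$, where $\alpha\leq\pi/2$.
For every $\gamma\geq0$, a block encoding of $f(\gamma I+H)/24$ with error $\delta$ takes $\tO(\kappa/\alpha)$ queries.

For $\epsilon,\delta$ below an absolute constant, both bounds are optimal up to logarithms, even when $n=1$.
\end{theorem}

In particular, $\gamma(\gamma I+H)^{-1}$ and $e^{-\beta H}$ have block encodings with constant normalization and cost $\tO(\kappa)$, uniformly in $\gamma,\beta>0$.

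When $A$ is singular or indefinite, individual eigenvalues need not be stable in the relative sense.
However, the error still has trace norm at most $\eta\|D\|_{\mathrm F}^2$.
Integrating along the path $H_\theta$ turns this into the following result (Appendix~\ref{app:trace}).

\begin{theorem}[Trace-norm accuracy]\label{thm:trace}
Let $A$ be any Hermitian contraction, let $\|D\|_{\mathrm F}=1$, and let $\lambda_1\geq\cdots\geq\lambda_n$ be the eigenvalues of $H$.
Each of the following is achieved with probability $2/3$.

(i) For every $1$-Lipschitz $f:\mathbb R\to\mathbb R$ and real $\gamma$, the sum
\begin{equation}
 \tr[f(\gamma I+H)-f(\gamma)I]
\end{equation}
is estimated to additive error $\epsilon$ with $\tO(1/\epsilon)$ queries and $\tO(\epsilon^{-3/2})$ gates.
In general, $\Omega(1/\epsilon)$ queries are necessary.

(ii) With $\tO(\epsilon^{-3}\log^2n)$ queries, one obtains a list $\hat\lambda$, stored as values with multiplicities, such that $\sum_{j=1}^n|\hat\lambda_j-\lambda_j|\leq\epsilon$.
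\end{theorem}

Separate access to the factors is essential.
A quantum algorithm that sees $A$ only through a block encoding of $H$ needs $\Omega(n)$ queries for (i), even if it knows $D$ (Appendix~\ref{app:kernel}).

The indefinite case includes fidelity estimation.
Suppose that $\sigma_1=\operatorname{diag}(p_1)$ and $\sigma_2=V\operatorname{diag}(p_2)V^\dagger$ are specified by coherent sampling-and-query access to $\sqrt{p_1}$ and $\sqrt{p_2}$ and a circuit for $V$.
Take $D=(\sqrt{p_1}\oplus\sqrt{p_2})/\sqrt2$ and $A=\left(\begin{smallmatrix}0&V\\V^\dagger&0\end{smallmatrix}\right)$.
Then $\tr|H|=\|\sqrt{\sigma_1}\sqrt{\sigma_2}\|_1$, so the fidelity costs $\tO(1/\epsilon)$ queries at any rank.
With access to purifications alone, rank $r$ requires $\Omega(\sqrt r/\epsilon)$ queries~\cite{Wang}.

\textit{Kernel spectra.}---
We now turn to the input model of Refs.~\cite{YSSK,IMY}.
Let $\mathcal X$ be a periodic grid with $n$ points and Fourier transform $F$.
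A nonnegative diagonal matrix $Q$, available through entry queries, defines the kernel $k=F^\dagger QF$.
We normalize $k(0,0)=1$ and are given $\Qm=\|Q\|$.
The data distribution $q$ is available through $\mathrm{SQ}(\sqrt q)$, and
\begin{equation}
 \rho=\sqrt q\,k\sqrt q
\end{equation}
is a density matrix.
Its effective dimension $d_{\mathrm{eff}}(\gamma)=\tr\rho(\rho+\gamma I)^{-1}$ controls the number of optimized random features needed at regularization $\gamma$~\cite{Bach}.
Its entropy $S(\rho)=-\tr\rho\log\rho$ is the logarithm of the probability-weighted Vendi score, a measure of data diversity~\cite{FD}.

\begin{theorem}[Kernel spectra]\label{thm:kernel}
In this model, a quantum algorithm estimates, to error $\epsilon$,

(a) $\gamma d_{\mathrm{eff}}(\gamma)$, for any $\gamma>0$, with $\tO(\Qm/\epsilon)$ queries;

(b) $S(\rho)$ with $\tO((\Qm/\epsilon)\log n)$ queries;

(c) the spectrum of $\rho$ in $\ell_1$ with $\tO((\Qm/\epsilon)^3\log^2n)$ queries.

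Each task requires $\Omega(n^{1/4})$ classical queries, even for $\Qm=2$ and $\epsilon=1/100$.
In contrast, for each fixed $p>1$, $\operatorname{poly}(\Qm/\epsilon)$ classical queries give the spectrum to $\ell_p$ error $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:kernel}, where the last assertion is derived from the truncation of Ref.~\cite{IMY}.
The hard instances have $q$ uniform on half of $\mathcal X$, and ordinary QSVT can also handle that special case.
The contribution of Theorem~\ref{thm:trace} is that the quantum bounds hold for every data distribution.
The lower bound for (a) uses $\gamma=4/n$, so it is consistent with the classical sampler of Ref.~\cite{IMY}, whose cost is polynomial in $1/\gamma$.

\textit{Conclusion.}---
Separate access to the factors of $DAD$ benefits quantum algorithms as well as classical ones.
It allows a spectral measurement whose error lies entirely in $A$, at essentially the query cost of unweighted phase estimation.
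For kernel spectra, the classical and quantum costs are polynomially bounded in every $\ell_p$ norm with $p>1$ and are exponentially separated at $p=1$.
We have not optimized the exponent in Theorem~\ref{thm:trace}(ii).
It also remains open whether the gate count in Theorem~\ref{thm:trace}(i) can be reduced to its query count.

\clearpage
\onecolumngrid
\appendix

\section{Preliminaries}

\subsection{Notation and trigonometric polynomials}
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ is the Schatten norm, and $\operatorname{Im}X=(X-X^\dagger)/2i$.
For functions on the circle, $\|\cdot\|_p$ refers to the measure $d\theta/2\pi$.
We use the following classical kernels.
\begin{itemize}
\item $P_N(\theta)=N^{-1}\sum_{m=0}^{N-1}e^{-im\theta}$ satisfies $P_N(0)=1$ and $|P_N(\theta)|\leq\min\{1,2/(N|e^{i\theta}-1|)\}$.
\item The Fej\'er kernel is $\mathcal F_N=N|P_N|^2$. Each translate of it equals $|\hat g|^2$ for a window of length $N$.
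\item The de la Vall\'ee Poussin kernel $\mathcal V_N=2\mathcal F_{2N}-\mathcal F_N$ has degree below $2N$ and $\|\mathcal V_N\|_1\leq3$. Convolution with it fixes all trigonometric polynomials of degree at most $N$.
\item The Jackson kernel $\mathcal J_N\geq0$ has degree at most $N$, mean one, and $\int|\theta|\mathcal J_N\,d\theta=O(1/N)$.
\end{itemize}
Bernstein's inequality gives $\|\varphi'\|_1\leq N\|\varphi\|_1$ for $\varphi$ of degree at most $N$.

\subsection{Standard tools}
\emph{Linear combinations}~\cite{BCCKS,GSLW}.
One use of a circuit that block encodes $B_j$, controlled on $j$, gives a block encoding of $\sum_jc_jB_j/c$ for any $c\geq\sum_j|c_j|$.
If an encoded block is within $\delta$ of one half of a unitary, oblivious amplitude amplification implements that unitary to error $O(\delta)$ with three uses.

\emph{Amplitude estimation}~\cite{BHMT}.
Given a block encoding of $B$ and a circuit preparing $\psi$, one estimates $\langle\psi|B|\psi\rangle$ to error $\epsilon$, with failure probability $\delta$, by $O(\epsilon^{-1}\log(1/\delta))$ uses of each.

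\emph{Hybrid argument}~\cite{BBBV}.
Distinguishing two unitary oracles at distance $\xi$ with constant advantage requires $\Omega(1/\xi)$ queries.

\emph{Crouzeix--Palencia theorem}~\cite{CP}.
If $f$ is analytic in a neighborhood of the numerical range of a matrix $X$ and $|f|\leq1$ on that range, then $\|f(X)\|\leq1+\sqrt2$.

\section{The averaging identity}\label{app:identity}

For $m\in\mathbb Z$, let $M_m(z)=e(z)^\dagger U(z)^me(z)$.
Then $M_{-m}=M_m^\dagger$, and $\|M_m(z)\|\leq\|e(z)\|^2$ is integrable.
The matrix $H_\theta$ is defined and Hermitian for all but finitely many $\theta\in[-\pi,\pi]$.

\begin{lemma}\label{lem:identity}
For every bounded Borel function $f$ and every $m\in\mathbb Z$,
\begin{equation}
 \int_{\mathbb R}f(z)M_m(z)\,dz=\int_{-\pi}^{\pi}e^{-im\theta}f(H_\theta)\dth.\label{eq:moments}
\end{equation}
In particular, $\int M_m\,dz=\delta_{m,0}I$, and Eq.~\eqref{eq:main} holds.
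\end{lemma}

\begin{proof}
For $|w|<1$, define
\[
 Y=i\,[I-wC(\tau A)][I+wC(\tau A)]^{-1},\qquad H(w)=DYD/\tau .
\]
Then $C(Y)=wC(\tau A)$.
Since $\operatorname{Re}[(1-c)/(1+c)]>0$ for $|c|<1$, we have $\operatorname{Im}Y\succ0$ and hence $\operatorname{Im}H(w)\succ0$.
The addition formula for the tangent gives $C(\tau A_\theta)=e^{i\theta}C(\tau A)$.
Thus $H(re^{i\theta})\to H_\theta$ as $r\uparrow1$, for all but finitely many $\theta$.

Although $Z$ and $Y$ do not commute, we have $(I+iZ)(I-iY)-(I-iZ)(I+iY)=2i(Z-Y)$.
Therefore
\[
 I-wU(z)=I-C(-Z)C(Y)=2i\,(I+iZ)^{-1}(Z-Y)(I-iY)^{-1}.
\]
Invert this and substitute $I-iY=(I-iZ)+i(Z-Y)$ to get
\[
 (I-wU)^{-1}=\frac1{2i}(I-iZ)(Z-Y)^{-1}(I+iZ)+\frac12(I+iZ).
\]
Since $D(Z-Y)D=\tau(z-H(w))$, Eq.~\eqref{eq:e} yields
\[
 \sum_{m\geq0}w^mM_m(z)=\frac1{2\pi i}(z-H(w))^{-1}+\frac12e^\dagger(I+iZ)e .
\]
The last term has Hermitian part $M_0/2$.
Adding the adjoint and subtracting $M_0$, we obtain, for $w=re^{i\theta}$,
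\begin{equation}
 \sum_{m\in\mathbb Z}r^{|m|}e^{im\theta}M_m(z)=\frac1{2\pi i}\left[(z-H(w))^{-1}-(z-H(w)^\dagger)^{-1}\right].\label{eq:poisson}
\end{equation}

Multiply Eq.~\eqref{eq:poisson} by $f(z)=(z-\zeta)^{-1}$, with $\operatorname{Im}\zeta<0$, and integrate over $z$.
The spectrum of $H(w)$ lies in the upper half-plane and that of $H(w)^\dagger$ in the lower one.
Closing the contour upward shows that the right side integrates to $(H(w)-\zeta)^{-1}$, which has norm at most $1/|\operatorname{Im}\zeta|$.
Taking the $m$th Fourier coefficient in $\theta$ and letting $r\uparrow1$ proves Eq.~\eqref{eq:moments} for this $f$, by dominated convergence.
Taking adjoints covers $\operatorname{Im}\zeta>0$.

Both sides of Eq.~\eqref{eq:moments} integrate $f$ against a finite matrix-valued measure.
These measures have the same Stieltjes transform off the real axis, so they coincide.
Finally, $W_g^\dagger fW_g=\sum_{l,m}\bar g_lg_m\int fM_{m-l}\,dz$, which gives Eq.~\eqref{eq:main}.
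\end{proof}

\section{Implementation and proof of Theorem~\ref{thm:main}}\label{app:circuit}

In the next two lemmas, $\tO$ also hides logarithms of $T$, $N$, and $1/\tau$.
In all our applications these are polynomial in the accuracy parameters.

\begin{lemma}\label{lem:circuit}
Let $g\in\mathbb C^T$ be a window.
With $\tO(1+\tau T)$ queries and $\tO(T)$ gates, one can sample $z$ from the state $W_g\psi$ to total variation error $\delta$.
At the same cost, one can block encode $W_g^\dagger fW_g$ with error $\delta$, for any Borel $f$ with $|f|\leq1$.
\end{lemma}

\begin{proof}
We discretize $z$, verify the rotations, and then count queries.

\emph{Discretization.}
Put $\Gamma=4^b/\tau$.
The diagonal entries of $e$ satisfy $|e_i(z)|^2=a_i/[\pi(a_i^2+z^2)]$, where $a_i=d_i^2/\tau\in[1/\Gamma,\Gamma]$.
Hence $\pi\|e(z)\|^2\leq\min\{\Gamma,1/|z|,\Gamma/z^2\}$.
Direct differentiation gives $\|z\partial_ze\|\leq\|e\|$ and $\|z\partial_zU\|\leq1$, so
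\[
 \|z\partial_zM_m(z)\|\leq\frac{|m|+2}{\pi|z|}.
\]
Divide $\{e^{-\Lambda}\leq|z|<e^\Lambda\}$ into the $4\Lambda/h$ cells $\pm[e^{hl},e^{h(l+1)})$, where $h\leq1$ and $\Lambda/h$ is an integer.
On each cell, replace $e$ and $U$ by their values at the endpoint $z_0$ nearest to zero, and set $e=0$ outside the cells.
A cell has length at most $2h|z_0|$, and $M_m$ varies on it by at most $h(|m|+2)/(\pi|z_0|)$.
The resulting functions $\widetilde M_m$ therefore satisfy, for $|m|<T$,
\begin{equation}
 \int\|\widetilde M_m-M_m\|\,dz\leq3\Lambda h(T+2)+2\Gamma e^{-\Lambda}.\label{eq:disc}
\end{equation}
This is at most $\xi$ for $\Lambda=O(\log(\Gamma/\xi))$ and $1/h=O(\Lambda T/\xi)$.
Normalizing each discretized $e_i$ changes the bound to $O(\xi)$.

Functions constant on cells form a register of $O(\log(\Lambda T/\xi))$ qubits.
Given $d_i$, the packet $e_i$ is prepared on it to error $O(\sqrt\xi)$ by the method of Ref.~\cite{GR}, because its cumulative distribution is an arctangent and its phase is explicit.

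\emph{Rotations.}
Let $E$ be the discretized isometry $\psi\mapsto e\psi$, and write states as direct sums over the flag.
Put $r_m=(\sum_{j<m}|g_j|^2)^{1/2}$.
Step $m$ of Algorithm~\ref{alg} uses the unitary
\[
 \begin{pmatrix}c&-\bar aE^\dagger\\ aE&I-(1-c)EE^\dagger\end{pmatrix},\qquad c=\frac{r_m}{r_{m+1}},\quad a=\frac{g_m}{r_{m+1}},
\]
or the identity if $r_{m+1}=0$.
This is a rotation of the flag, conditioned on the $z$ register being blank and conjugated by the controlled preparation of $e_i$.

Suppose that the state before this rotation is $r_{m+1}\psi\oplus\chi$, with $\chi=\sum_{j>m}g_jU^{j-m}E\psi$.
Lemma~\ref{lem:identity} and Eq.~\eqref{eq:disc} give $\|E^\dagger\chi\|=O(\sqrt T\xi)$.
Up to this error, the rotation produces $r_m\psi\oplus(g_mE\psi+\chi)$.
By induction, the final state is within $O(T^{3/2}\xi)$ of the discretization of $0\oplus W_g\psi$.

To sample, measure the cell and output a uniform point of it.
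To obtain the block encoding, block encode multiplication by the cell averages of $f$ and then undo the circuit.
By Eq.~\eqref{eq:disc}, discretization changes $W_g^\dagger fW_g$ by $O(T\xi)$, uniformly over $|f|\leq1$.
Applied to indicator functions, this also bounds the total variation error.
A choice $\xi=(\delta/T)^{O(1)}$ suffices.

\emph{Queries.}
Keep $d_i$ loaded in a register.
All gates other than $C(\tau A)$ preserve $i$ and then need no queries.
Write
\[
 C(\tau A)=I+\tau K,\qquad K=2i\sum_{j\geq0}(i\tau)^jA^{j+1}.
\]
Truncating this series block encodes $K/4$ with logarithmically many queries.
We absorb into $K$ the control on the flag and the unloading and reloading of $d_i$.

We now use the truncated-series technique of Refs.~\cite{BCCKS,LW}.
Split the circuit into $O(1+\tau T)$ segments of at most $1/(8\tau)$ steps.
Each segment has the form $G\prod_j(I+\tau G_j^\dagger KG_j)$, where $G$ and the $G_j$ are products of its query-free gates.
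Expand the product, giving weight $(4\tau)^l$ to each term with $l$ factors of $K/4$.
The total weight is at most $e^{1/2}<2$, and the terms with $l>l_0$ have total weight at most $\sum_{l>l_0}2^{-l}/l!$.
We may therefore keep $l\leq l_0=O(\log(T/\delta))$.
The remaining linear combination uses the block encoding of $K/4$ only $l_0$ times, each time conjugated by $G_j$ controlled on an index $j$.
Oblivious amplitude amplification then implements the segment with $\tO(1)$ queries and a polylogarithmic overhead in gates.
\end{proof}

\begin{lemma}\label{lem:signed}
Let $\varphi\neq0$ be a complex trigonometric polynomial of degree at most $N$, and let $|f|\leq1$.
Then
\[
 \frac1{8\|\varphi\|_1}\int\varphi(\theta)f(H_\theta)\dth
\]
can be block encoded with error $\delta$, using $\tO(1+\tau N)$ queries and $\tO(N)$ gates.
\end{lemma}

\begin{proof}
Take $4N$ equally spaced points $\theta_l$.
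Quadrature at these points is exact below degree $4N$, so
\[
 \varphi(\theta)=(\varphi*\mathcal V_N)(\theta)=\frac1{4N}\sum_l\varphi(\theta_l)\,[2\mathcal F_{2N}-\mathcal F_N](\theta-\theta_l).
\]
Bernstein's inequality gives
\[
 \frac1{4N}\sum_l|\varphi(\theta_l)|\leq\|\varphi\|_1+\frac{2\pi}{4N}\|\varphi'\|_1\leq\left(1+\frac\pi2\right)\|\varphi\|_1 .
\]
Thus $\varphi$ is a combination of functions $|\hat g|^2$ with total weight below $8\|\varphi\|_1$.
After padding the windows to length $2N$, the circuits of Lemma~\ref{lem:circuit} differ only in their rotation angles.
Controlling these angles on the index of the window gives the required linear combination.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tau=1/8$.
For real or complex $s$ with $|s|\leq1$,
\begin{equation}
 \|(A+sI)(I-\tau^2sA)^{-1}-A\|=\|s(I+\tau^2A^2)(I-\tau^2sA)^{-1}\|\leq2|s|.\label{eq:backward}
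\end{equation}
Hence $\|A_\theta-A\|\leq\eta$ whenever $|\theta|\leq\eta/10$.
Choose $N=O(1/\eta)$ so that $|P_N|\leq1/2$ outside this interval, and let $\hat g=P_N^l/\|P_N^l\|_2$.
This window has length $T\leq lN$.
The coefficients of $P_N^l$ sum to one, so $\|P_N^l\|_2^2\geq1/T$.
The mass of $|\hat g|^2$ outside the interval is therefore at most $T4^{-l}$, which is below $\delta/4$ for some $l=O(\log(1/\eta\delta))$.

Let $A'=A_\theta$, with $\theta$ drawn from $|\hat g|^2$ conditioned on the interval.
Both claims follow from Eq.~\eqref{eq:main} and Lemma~\ref{lem:circuit}, the second with the function $f(\gamma+\cdot)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:relative}}\label{app:relative}

\subsection{Eigenvalues}
Let $H\psi=\lambda\psi$, and apply Theorem~\ref{thm:main} with $\eta=r/\kappa$, $r=\epsilon/32$, and $\delta=1/12$.
Then $H'=DA'D$ satisfies $(1-r)H\preceq H'\preceq(1+r)H$.
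Set $X=\lambda(\lambda+H)^{-1}$ and $X'=\lambda(\lambda+H')^{-1}$.
Inversion reverses the order, so $X/(1+r)\preceq X'\preceq X/(1-r)$, and hence $\|X'-X\|\leq2r$.
Since $X\psi=\psi/2$, the outcome $z$ of measuring $H'$ obeys
\[
 \mathbb E\left(\frac\lambda{\lambda+z}-\frac12\right)^2=\|(X'-X)\psi\|^2\leq4r^2.
\]
By Markov's inequality, $|z-\lambda|\leq8r(z+\lambda)$ with probability at least $3/4$.
This implies $|z-\lambda|\leq\epsilon\lambda$ and proves (i).

\subsection{Analytic functions}
The sector is mapped into itself by adding $\gamma\geq0$, so we may assume $\gamma=0$.
Extend $f$ by zero on $(-\infty,0]$, and take $\tau=1/8$ and $r=\sin(\alpha/2)/(16\kappa)$.

With $s=i(1-w)/[\tau(1+w)]$, Eq.~\eqref{eq:Atheta} continues $H_\theta$ analytically from $w=e^{i\theta}$ to a matrix $H(w)$ on the disk $|w-1|\leq r$.
On this disk $|s|\leq8r$, so by Eq.~\eqref{eq:backward} the middle factor differs from $A$ by at most $\sin(\alpha/2)/\kappa$.
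Consequently,
\[
 |x^\dagger(H(w)-H)x|\leq\sin(\alpha/2)\,x^\dagger Hx\qquad\text{for all }x.
\]
The numerical range of $H(w)$ thus lies inside the sector.
By the Crouzeix--Palencia theorem, the analytic function $f(H(w))$ has norm at most $3$ on the disk.

Let $R(w)$ be its Taylor polynomial of degree $l$ about $w=1$.
By Cauchy's estimate, the $j$th coefficient has norm at most $3r^{-j}$.
For $w=e^{i\theta}$ and $u=|w-1|$, it follows that
\[
 \|f(H_\theta)-R(w)\|\leq
 \begin{cases}3\cdot2^{-l},&u\leq r/2,\\ 7(2u/r)^l,&u>r/2.\end{cases}
\]
For $N=\lceil8/r\rceil$ we have $|P_N|\leq\min\{1,r/(4u)\}$.
Hence $|P_N|^l\|f(H_\theta)-R\|\leq7\cdot2^{-l}$ almost everywhere.

Set $\varphi=P_N^l\mathcal V_{lN}$, which has degree $O(l\kappa/\alpha)$ and $\|\varphi\|_1\leq3$.
Since $P_N^lR$ has degree at most $lN$, we have $\int\varphi R\,d\theta/2\pi=P_N(0)^lR(1)=f(H)$.
Therefore
\[
 \left\|\int\varphi(\theta)f(H_\theta)\dth-f(H)\right\|\leq21\cdot2^{-l}.
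\]
Lemma~\ref{lem:signed} with $l=O(\log(1/\delta))$ proves (ii).

\subsection{Optimality}
Take $n=1$ and $D=1$.
Two scalars $a,a'\in[0,3/4]$ have block encodings, by plane rotations, at distance $O(|a-a'|)$.
For $\epsilon\leq1/10$, task (i) distinguishes $a=1/\kappa$ from $a'=(1+3\epsilon)/\kappa$.
For small constant $\delta$, task (ii) with $f(z)=z^{i/\alpha}/e$ distinguishes $1/\kappa$ from $e^{\alpha/4}/\kappa$ with constant advantage.
The hybrid argument gives $\Omega(\kappa/\epsilon)$ and $\Omega(\kappa/\alpha)$, respectively. \qed

\section{Proof of Theorem~\ref{thm:trace}}\label{app:trace}

\subsection{Spectral sums}
Replacing $f$ by $f(\gamma+\cdot)-f(\gamma)$, we assume $\gamma=0$ and $f(0)=0$.
We treat the two half-lines separately, using $-A$ for the negative one.
We may thus assume that $f$ vanishes on $(-\infty,0]$.
Fix a Borel version of $f'$ with $|f'|\leq1$ that also vanishes there.
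Its interval averages are difference quotients of $f$.

\emph{A path integral for the trace.}
Take $\tau=\sqrt\epsilon/8$ and write $B(s)=(A+sI)(I-\tau^2sA)^{-1}$.
Then $B(0)=A$ and $B(-1)\preceq0$, so
\begin{equation}
 \tr f(H)=\int_{-1}^0\tr\left[f'(DB(s)D)\,DB'(s)D\right]ds.\label{eq:path}
\end{equation}
When $f'$ is continuous with compact support in $(0,\infty)$, this is the chain rule for the trace.
Each side is the integral of $f'$ against a finite measure on $(0,\infty)$ that does not depend on $f$.
The two measures therefore coincide, which proves Eq.~\eqref{eq:path} in general.

We have $B'(s)=(I+\tau^2A^2)(I-\tau^2sA)^{-2}$, and so $\|B'(s)-I\|\leq4\tau^2=\epsilon/16$.
Use $\|DXD\|_1\leq\|X\|$ and change variables from $s$ to $\theta$ to obtain
\begin{equation}
 \left|\tr f(H)-\int\omega(\theta)\Phi(\theta)\dth\right|\leq\frac\epsilon{16},\qquad \Phi(\theta)=\tr[D^2f'(H_\theta)].\label{eq:omega}
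\end{equation}
Here $\omega(\theta)=(\pi/\tau)\sec^2(\theta/2)$ on $[-2\arctan\tau,0]$, and $\omega=0$ elsewhere.
Because $D^2$ is a density matrix, $|\Phi|\leq1$.
This is the step that removes the dimension.

\emph{Estimating the integral.}
We split the integral by resolution.
Multilevel splitting is familiar in quantum estimation, where it is usually applied to the size of the eigenvalues (see, e.g., Ref.~\cite{CGLWW}).
Here we apply it to the parameter $\theta$.

The function $\omega$ has $\|\omega\|_1=1$ and total variation $O(1/\tau)$.
Translation by $u$ therefore changes it by $O(|u|/\tau)$ in $L^1$.
For $N_j=2^j\lceil1/\tau\rceil$ and $\omega_j=\omega*\mathcal J_{N_j}$, it follows that $\|\omega-\omega_j\|_1=O(2^{-j})$.
Choose $J=\log_2(1/\epsilon)+O(1)$ so that replacing $\omega$ by $\omega_J$ in Eq.~\eqref{eq:omega} costs at most $\epsilon/16$.

Write $\omega_J=\sum_{j=0}^J\varphi_j$, with $\varphi_0=\omega_0$ and $\varphi_j=\omega_j-\omega_{j-1}$.
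Then $\varphi_j$ has degree at most $N_j$ and $\|\varphi_j\|_1=O(2^{-j})$.
By Lemma~\ref{lem:signed}, the matrix $\int\varphi_jf'(H_\theta)\,d\theta/2\pi$ has a block encoding with normalization $O(2^{-j})$ that uses $\tO(2^j)$ queries.
Its expectation in the first register of $\sum_id_i\ket{i}\ket{i}$ is $\int\varphi_j\Phi\,d\theta/2\pi$.

Amplitude estimation determines this number to error $\epsilon/[8(J+1)]$, with failure probability $1/[6(J+1)]$, by $\tO(2^{-j}/\epsilon)$ uses of the block encoding.
Each level thus costs $\tO(1/\epsilon)$ queries and $\tO(1/(\tau\epsilon))$ gates.
Summing over the levels and the two half-lines proves the upper bounds in (i).
The lower bound follows from the hybrid argument with $n=1$ and $f(x)=x$.

\subsection{The spectrum}
For $z>0$, let $\nu(z)=|\{j:\lambda_j>z\}|$.
This function is nonincreasing, is at most $n$, and has integral at most $\|H\|_1\leq1$.
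Put $z_l=(1+\epsilon)^l\epsilon/n$ for $0\leq l\leq L$, where $L=O(\epsilon^{-1}\log(n/\epsilon))$ is chosen so that $z_L\geq1$.

The interval $(0,z_0)$ contributes at most $\epsilon$ to $\int\nu$.
Replacing $\nu$ by its average on each $[z_l,z_{l+1}]$ changes it in $L^1$ by at most
\[
 \sum_l\epsilon z_l[\nu(z_l)-\nu(z_{l+1})]\leq\epsilon\sum_j\max\{\lambda_j,0\}\leq\epsilon .
\]
Each integral $\int_{z_l}^{z_{l+1}}\nu$ equals $\tr f_l(H)$, where $f_l(0)=0$ and $f_l'$ is the indicator of that interval.
Estimate each one by (i) to error $\epsilon/L$, using medians to reduce the failure probability to $1/(6L)$.
This takes $\tO(L^2/\epsilon)$ queries and gives a step function $\hat\nu$ with $\int|\hat\nu-\nu|\leq3\epsilon$.

Round $\hat\nu$ to the nearest integer in $[0,n]$, which at most doubles the error.
Let $\hat\lambda_j^+$ be the length of the set $\{z>0:\hat\nu(z)\geq j\}$.
The same construction applied to $\nu$ returns $\max\{\lambda_j,0\}$, so
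\[
 \sum_j\left|\hat\lambda_j^+-\max\{\lambda_j,0\}\right|\leq\int|\hat\nu-\nu|\leq6\epsilon .
\]
The list $\hat\lambda^+$ has at most $L+1$ distinct values.
Repeating this for $-A$, combining the two lists, and rescaling $\epsilon$ proves (ii). \qed

\section{Kernel spectra and lower bounds}\label{app:kernel}

\subsection{Upper bounds in Theorem~\ref{thm:kernel}}
Take $D=\sqrt q$ and $A=k/\Qm$, so that $\rho=\Qm H$ and $\|D\|_{\mathrm F}=1$.
Two Fourier transforms and two queries to $Q$ block encode $A$.
The function $x\mapsto\gamma x/(\gamma+x)$, extended by zero to $x<0$, is $1$-Lipschitz.
Parts (a) and (c) therefore follow from Theorem~\ref{thm:trace} with error $\epsilon/\Qm$.

For (b), use $f(x)=-x\log\max\{x,\epsilon/n\}$ on $[0,1]$, extended by zero.
It differs from $-x\log x$ by at most $\epsilon/(en)$, so the spectral sum changes by at most $\epsilon/e$.
Its Lipschitz constant is at most $1+\log(n/\epsilon)$, and Theorem~\ref{thm:trace}(i) applies after rescaling.

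For the classical upper bound, we use the truncation of Ref.~\cite{IMY}.
With high probability, $\tO(t^{-2})$ samples find all of the at most $t^{-2}$ coordinates with $d_i\geq t$.
Let $\widetilde D$ be the restriction of $D$ to these coordinates.
H\"older's inequality gives
\[
 \|H-\widetilde DA\widetilde D\|_p\leq2\|D\|_{2p}\|D-\widetilde D\|_{2p}\leq2t^{1-1/p}.
\]
Each entry of $A$ is an average over frequencies of terms of modulus at most one.
All retained entries can thus be estimated to error $t^2$ with $\operatorname{poly}(1/t)$ queries.
The resulting error matrix has Frobenius norm at most $t^2$ and rank at most $t^{-2}$, and hence trace norm at most $t$.
By the Lidskii--Mirsky inequality, the $\ell_p$ distance between the sorted spectra of two Hermitian matrices is at most their Schatten $p$-distance.
It suffices to take $t=(\epsilon/3\Qm)^{p/(p-1)}$.

\subsection{Classical lower bound in Theorem~\ref{thm:kernel}}
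Let $\mathcal X=\mathbb F_2^{2r}$ and $n=4^r$.
For sets $X_1,X_2\subset\mathcal X$ of size $n/2$, put $q=(2/n)\mathbf 1_{X_1}$ and $Q=2\cdot\mathbf 1_{X_2}$.
Then $k$ is real and positive semidefinite, $k(0,0)=1$, and $\Qm=2$.
Moreover,
\[
 \rho=\frac4n\,\Pi_1\Pi_2\Pi_1,\qquad \Pi_1=\operatorname{diag}(\mathbf 1_{X_1}),\quad\Pi_2=F^\dagger\operatorname{diag}(\mathbf 1_{X_2})F .
\]
Fix $\gamma=4/n$ and consider two input distributions.

\emph{Periodic inputs.}
Choose a uniformly random subspace $L$ of dimension $r$.
Let $X_1$ be the union of a random half of the cosets of $L$.
Independently, let $X_2$ be the union of a random half of the cosets of $L^\perp$.
Then $k(x,y)=0$ unless $x+y\in L$, so $\Pi_1$ and $\Pi_2$ commute.
Their product is a projector, and its trace is $n/4$ because $\Pi_2$ has diagonal entries $1/2$.
Hence
\[
 S(\rho)=\log(n/4),\qquad\gamma d_{\mathrm{eff}}(\gamma)=1/2 .
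\]

\emph{Unstructured inputs.}
Choose $X_1$ and $X_2$ independently and uniformly.
In $\tr\rho^2=\sum_{x,y}q(x)q(y)k(x,y)^2$, the diagonal terms sum to $2/n$.
For $x\neq y$ we have $\mathbb E\,q(x)q(y)\leq n^{-2}$, and $\sum_{x\neq y}k(x,y)^2=\tr Q^2-n=n$.
Thus $n\tr\rho^2-2$ is nonnegative with mean at most one.
By Markov's inequality, $\tr\rho^2\leq7/(2n)$ with probability at least $1/3$.
On that event, Jensen's inequality, with the eigenvalues of $\rho$ as probabilities, gives
\[
 S(\rho)\geq-\log\tr\rho^2\geq\log\frac n4+\log\frac87,\qquad
 \gamma d_{\mathrm{eff}}(\gamma)\geq\frac{\gamma}{\gamma+\tr\rho^2}\geq\frac12+\frac1{30}.
\]

An $\ell_1$ approximation of the spectrum determines $\gamma d_{\mathrm{eff}}(\gamma)$ to the same error.
After a constant number of repetitions, an algorithm for any of (a)--(c) with $\epsilon=1/100$ therefore distinguishes the two distributions with constant advantage.

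\emph{Indistinguishability.}
We use a collision argument as in Simon's problem~\cite{Simon}.
The norm of $\sqrt q$ is known, and rejection sampling simulates a sample from $q$ with two entry queries on average.
At the cost of a constant factor, we may thus assume that the algorithm makes at most $M$ adaptive queries to $\mathbf 1_{X_1}$ and $\mathbf 1_{X_2}$.
We compare both distributions with the experiment in which all values of these two functions are independent fair bits.

In a uniformly random balanced labeling of $N\geq2M$ objects, each of the first $M$ labels read has conditional bias $O(M/N)$.
Replacing it by an independent labeling therefore changes the law of the transcript by $O(M^2/N)$ in total variation.
With $N=n$, this handles the unstructured inputs.
With $N=\sqrt n$, it lets us label the cosets independently in the periodic case.

The periodic transcript can then be coupled to the independent one until two distinct points queried in the same function lie in a common coset.
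In the independent experiment, the queries do not depend on $L$.
A fixed nonzero vector lies in $L$ with probability $(2^r-1)/(4^r-1)\leq n^{-1/2}$, and the same holds for $L^\perp$.
The coupling thus fails with probability at most $M^2/\sqrt n$.
The total distinguishing advantage is $O(M^2/\sqrt n)$, and so $M=\Omega(n^{1/4})$. \qed

\subsection{Access to the product alone}
Let $d_1^2=1/2$ and $d_i^2=1/(2n-2)$ for $i>1$.
Compare $A=|1\rangle\langle1|$ with $A=I$.
The two products $H$ are diagonal, have norm $1/2$, and differ by at most $1/n$ in operator norm.
They therefore have block encodings at distance $O(1/n)$.
Their traces differ by $1/2$.
By the hybrid argument, estimating $\tr H$ to error $1/5$ from these block encodings requires $\Omega(n)$ queries.

\end{document}
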